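\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,hyperref,enumerate}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\W{{\mathbb W}}
\def\P{{\mathcal P}}
\def\Nor{{\mathcal N}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\vol}{vol}
\newcommand{\gm}{\mathbin{\#_t}}

\begin{document}

\title[Geometric interpolation of measures and CAVI]{Convexity of entropy under geometric interpolation, and variational inference beyond log-concavity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Global guarantees for Coordinate Ascent Variational Inference (CAVI) with a log-concave target rest on McCann's displacement interpolation, which controls entropy and moments by arithmetic means. We prove that any two probability measures with finite entropy and variance admit a much smaller interpolant. It satisfies McCann's inequalities for the entropy and for every convex potential. In addition, its covariance is at most the matrix geometric mean of the two covariances, and each centered moment of each seminorm is at most the geometric mean of its two endpoint values. No symmetry or log-concavity is assumed. We deduce that CAVI converges to a global optimum, with rates, for a class of even targets which are not log-concave and whose interactions may be arbitrarily strong. The theorem also makes the free energy of expectation propagation geodesically convex, and it contains the logarithmic Brunn--Minkowski inequality for centered convex bodies. The proof combines a maximum principle for a dual entropy problem with a moment map estimate from recent work in convex geometry.
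\end{abstract}

\maketitle

\section{Introduction}

Mean field variational inference (MFVI) replaces a probability measure $\rho\propto e^{-\psi}$ on $\R^k=\R^{k_1}\times\cdots\times\R^{k_d}$ by a solution of
\begin{equation}\label{MFVI}
\inf_{\mu^1,\ldots,\mu^d}H(\mu^1\otimes\cdots\otimes\mu^d\,\|\,\rho),
\end{equation}
where $H$ is relative entropy. Coordinate Ascent Variational Inference (CAVI) minimizes over the factors in cyclic order. Arnese and Lacker \cite{AL} proved that it reaches a global minimizer when $\psi$ is convex. The reason is McCann's theorem \cite{McCann}: along displacement interpolations, both the entropy and the integral of a convex function are convex.

This argument does not reach objectives in which moments enter multiplicatively. If a random precision $y^2$ multiplies a convex penalty $f(x)$, then $\psi$ is typically not convex, and the objective \eqref{MFVI} contains the product $\E[Y^2]\,\E[f(X)]$. Similarly, the free energy of expectation propagation contains logarithms of determinants of covariances. In Euclidean optimization, such terms are handled by geometric programming, which interpolates positive variables by geometric means. This suggests a question. \emph{Can two probability measures be interpolated so that McCann's inequalities still hold, while the moments are bounded by geometric means?}

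Displacement interpolation fails, since it moves the standard deviation of a one-dimensional Gaussian linearly. A single moment can be repaired by rescaling. The difficulty is to control all moments with one interpolant. We show that this can always be done, and we use it to extend the global convergence of CAVI beyond log-concave targets.

\subsection{Setting and main results}

Let $\P_2(\R^k)$ be the set of probability measures with finite second moment, and let $\W_2$ be the quadratic Wasserstein distance. We identify measures with their densities and write $h(\mu)=\int\mu\log\mu$, with $h(\mu)=\infty$ if there is no density. A measure is \emph{centered} if it has mean zero, and \emph{even} if it is invariant under $x\mapsto-x$. For a random vector we set $\bar X=X-\E X$. The semidefinite order is denoted by $\preceq$. The geometric mean of positive definite matrices is
\[
A\gm B=A^{1/2}\big(A^{-1/2}BA^{-1/2}\big)^tA^{1/2}.
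\]
For $t\in[0,1]$ it is nondecreasing in $A$ and $B$, and it commutes with $A\mapsto PAP^\top$ for invertible $P$.

\begin{theorem}\label{th:main}
Let $\mu_0,\mu_1\in\P_2(\R^k)$ have finite entropy and means $m_0,m_1$, and let $t\in(0,1)$. There exists $\mu_t\in\P_2(\R^k)$, with mean $m_t=(1-t)m_0+tm_1$, such that:
\begin{enumerate}[(1)]
\item $h(\mu_t)\le(1-t)h(\mu_0)+th(\mu_1)$.
\item $\Cov(\mu_t)\preceq\Cov(\mu_0)\gm\Cov(\mu_1)$.
\item For every convex $f:\R^k\to\R$ and every $\alpha>0$,
\[
\E f(\bar X_t)\le\sup\,\E f\big((1-t)\alpha^{-t}\bar X_0+t\alpha^{1-t}\bar X_1\big),
\]
where $X_t\sim\mu_t$ and the supremum is over couplings $(X_0,X_1)$ of $\mu_0$ and $\mu_1$.
\end{enumerate}
\end{theorem}

We call such a $\mu_t$ a \emph{geometric interpolant}. The essential point is that it depends on neither $f$ nor $\alpha$. Taking $\alpha=1$ and $f=V(\cdot+m_t)$ gives
\begin{equation}\label{eq:potential}
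\int V\,d\mu_t\le(1-t)\int V\,d\mu_0+t\int V\,d\mu_1\qquad\text{for every convex }V:\R^k\to\R.
\end{equation}
Together with (1), this is McCann's inequality for $H(\cdot\,\|\,e^{-V})$. Now let $f\ge0$ be convex and positively homogeneous of degree $q\ge 1$, for instance the $q$th power of a seminorm. The right-hand side of (3) is at most $(1-t)\alpha^{-tq}\E f(\bar X_0)+t\alpha^{(1-t)q}\E f(\bar X_1)$. If these expectations are finite, optimizing over $\alpha$ gives
\begin{equation}\label{eq:geometric}
\E f(\bar X_t)\le\big(\E f(\bar X_0)\big)^{1-t}\big(\E f(\bar X_1)\big)^t.
\end{equation}
The interpolant is constructed separately for each $t$, and we make no claim about regularity in $t$.

We turn to CAVI. Its iterates $\mu_n=\bigotimes_i\mu_n^i$ are given by
\begin{equation}\label{eq:CAVI}
\mu_{n+1}^i(x^i)\propto\exp\bigg(-\int\psi(x)\bigotimes_{j<i}\mu^j_{n+1}(dx^j)\bigotimes_{j>i}\mu^j_n(dx^j)\bigg).
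\end{equation}
Call a function $F$ on $\R^{k_i}$ a \emph{feature} if it is the constant $1$, or $\|x\|^q$ for a nonzero seminorm and $q\ge1$, or the matrix $xx^\top$. We consider potentials
\begin{equation}\label{eq:class}
\psi(x)=V(x)+\sum_{j=1}^J\tr\Big(K_j\big[F_{1j}(x^1)\otimes\cdots\otimes F_{dj}(x^d)\big]\Big),
\end{equation}
where the $F_{ij}$ are features and the $K_j$ are positive semidefinite matrices of the matching size. The sum may thus contain any product of powers of seminorms of distinct blocks, and the squared Euclidean norm of any multilinear function of distinct blocks.

\begin{theorem}\label{th:cavi}
Let $\rho\propto e^{-\psi}$ with $\psi$ as in \eqref{eq:class}, where $V$ is even and convex and $e^{-V}$ is integrable. Assume $\psi(x)\le c(1+|x|^p)$ for some $c>0$ and $p\ge2$. Initialize CAVI at a product measure with finite $p$th moment. Assume that its marginals are even, or else that $V$ is even in each block separately. Then \eqref{MFVI} has a minimizer $\mu_*$, and:
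\begin{enumerate}[(1)]
\item $H(\mu_n\,\|\,\rho)-H(\mu_*\,\|\,\rho)\le C/n$ for some $C<\infty$ and all $n\ge1$. The iterates are tight, and all their weak limit points are global minimizers.
\item If $V$ is strictly convex, the minimizer is unique and $\mu_n\to\mu_*$ weakly.
\item If $V$ is $\lambda$-strongly convex with $\lambda>0$, there is $r<1$ such that, for all $n \ge 1$,
\[
\frac\lambda2\W_2^2(\mu_n,\mu_*)\le H(\mu_n\,\|\,\rho)-H(\mu_*\,\|\,\rho)\le r^{n-1}\big(H(\mu_1\,\|\,\rho)-H(\mu_*\,\|\,\rho)\big).
\]
\end{enumerate}
\end{theorem}

The constants $C$ and $r$ depend on $\psi$ and on the initialization, and we do not make them explicit. There is no restriction on the size of the $K_j$.

\subsection{MFVI as a geometric program}\label{se:GP}

For a product measure $\mu$, let $z_{ij}=\int F_{ij}\,d\mu^i$, and write $z(\mu)=(z_{ij})$. Up to an additive constant,
\begin{equation}\label{eq:composite}
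H(\mu\,\|\,\rho)=\sum_{i=1}^dh(\mu^i)+\int V\,d\mu+\mathcal I(z(\mu)),\qquad \mathcal I(z)=\sum_{j=1}^J\tr\Big(K_j\bigotimes_{i=1}^dz_{ij}\Big).
\end{equation}
The function $\mathcal I$ is a matrix version of a posynomial. It is linear and nondecreasing in each $z_i=(z_{ij})_j$. For positive definite entries, $\bigotimes_i(z_{ij}\gm z'_{ij})$ has the form $Pe^{tM}P^\top$ with $M$ symmetric. Hence $\mathcal I(z\gm z')$ is a nonnegative combination of exponentials in $t$, and
\begin{equation}\label{eq:Iconvex}
t\mapsto\mathcal I(z\gm z')\quad\text{is convex.}
\end{equation}
By Theorem \ref{th:main}(2) and \eqref{eq:geometric}, the expected features of a geometric interpolant of centered measures lie below $z\gm z'$. This is the hidden convexity behind Theorem \ref{th:cavi}.

One family of examples consists of scale mixtures
\[
\psi(x,y^1,\ldots,y^J,Y)=V_0(x)+\sum_j|y^j|^2\big(1+\|x\|_j^{q_j}\big)+|Y|^2+|Y^\top x|^2.
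\]
Here an even log-concave law is coupled to conditionally Gamma weights $|y^j|^2$ and a conditionally Wishart precision $YY^\top$. Another family consists of the matrix models $\sum_i\tr v(X_i)+\beta\sum_{i<j}|X_iX_j-X_jX_i|^2$, with $X_i$ symmetric, $v$ a nonconstant even convex polynomial, and any $\beta>0$.

\begin{remark}
Evenness is a real restriction, and it cannot simply be dropped. Take $2\psi=x^2y^2+(x-b)^2+(y-b)^2$. CAVI has a fixed point with both marginals equal to $\Nor(\frac b{1+u},\frac1{1+u})$, where $u=\frac1{1+u}+\frac{b^2}{(1+u)^2}$. As $b\to\infty$ we have $u\sim b^{2/3}$, so $h(\mu)+\int\psi\,d\mu\sim b^2$ at this fixed point. The measure $\Nor(b,1)\otimes\Nor(0,b^{-2})$ achieves $b^2/2+O(\log b)$.
\end{remark}

\subsection{Applications to expectation propagation and convex bodies}

The next two applications need no symmetry. Let $\rho\propto\gamma\prod_{a}e^{-V_a\circ B_a}$ be a finite product, where $\gamma$ is a nondegenerate Gaussian, $B_a:\R^k\to\R^{n_a}$ is linear and surjective, and $V_a:\R^{n_a}\to\R$ is convex. Define
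\begin{align*}
U_a(m,S)&=\inf\Big\{h(\pi)+\int V_a\,d\pi:\ \pi\text{ has mean }m,\ \Cov(\pi)\preceq S\Big\}-h(\Nor(m,S)),\\
\mathcal F(m,\Sigma)&=H(\Nor(m,\Sigma)\,\|\,\gamma)+\sum_aU_a(B_am,B_a\Sigma B_a^\top).
\end{align*}
This is the free energy of expectation propagation (EP) \cite{Minka,OW}, with the covariance constraint relaxed to an inequality. A Gaussian $q$ is an \emph{EP fixed point} if $q\propto\gamma\prod_ae^{-g_a\circ B_a}$ for polynomials $g_a$ of degree at most two with the following property. If $q_a$ is the image of $q$ under $B_a$, then the cavity $q_ae^{g_a}$ is integrable, and the probability density proportional to $q_ae^{g_a-V_a}$ has the same mean and covariance as $q_a$.

\begin{proposition}\label{pr:EP}
The function $\mathcal F$ is strictly convex along every nonconstant curve $t\mapsto((1-t)m_0+tm_1,\Sigma_0\gm\Sigma_1)$. Any EP fixed point is its global minimizer.
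\end{proposition}

Next, write $s_K(\theta)=\max_{x\in K}\langle\theta,x\rangle$ for the support function of a convex body.

\begin{corollary}\label{co:logBM}
If the convex bodies $K_0,K_1\subset\R^k$ have centroid at the origin, and $t\in(0,1)$, then
\[
\vol\big\{x:\langle\theta,x\rangle\le s_{K_0}(\theta)^{1-t}s_{K_1}(\theta)^t\ \ \forall\theta\big\}\ge\vol(K_0)^{1-t}\vol(K_1)^t.
\]
\end{corollary}

\begin{proof}
Let $\mu_0,\mu_1$ be uniform on $K_0,K_1$. For $\theta\neq0$, apply Theorem \ref{th:main}(3) with $\alpha=s_{K_0}(\theta)/s_{K_1}(\theta)$ and $f(x)=(\langle\theta,x\rangle-s_{K_0}(\theta)^{1-t}s_{K_1}(\theta)^t)_+$. The supremum is zero, so $\mu_t$ is supported in the displayed set $K_t$. Thus $-\log\vol(K_t)\le h(\mu_t)$, and part (1) finishes the proof.
\end{proof}

\subsection{The Gaussian case}

Gaussian measures show that Theorem \ref{th:main} is sharp. They are the unique minimizers of $h$ for a given mean and covariance, and $\log\det(\Sigma_0\gm\Sigma_1)$ is affine in $t$. So if $\mu_i=\Nor(m_i,\Sigma_i)$ for $i=0,1$, parts (1) and (2) force $\mu_t=\Nor(m_t,\Sigma_0\gm\Sigma_1)$, and both hold with equality.

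The calculation behind part (2) also yields a variance bound, proved in Appendix \ref{se:quadratic}.

\begin{proposition}\label{pr:quadratic}
Let $X$ be centered, with a log-concave density relative to the standard Gaussian measure. For every square matrix $M$,
\[
\Var\langle X,MX\rangle\le2\,\E|MX|^2.
\]
\end{proposition}

For symmetric $M$, this is the inequality underlying the (B)-theorem of Cordero-Erausquin, Fradelizi and Maurey \cite{CFM}, and it is an equality for the standard Gaussian. The left-hand side ignores the antisymmetric part of $M$. Optimizing over that part gives a strictly better bound whenever the symmetric part does not commute with $\Cov(X)$.

\subsection{Related Literature}\label{se:literature}

For log-concave targets, convergence of sequential CAVI is due to Arnese and Lacker \cite{AL}, and tight rates for the random scan are due to Lavenant and Zanella \cite{LZ}. Without log-concavity, contraction is known under a bound on a generalized correlation \cite{BPY}, or under smoothness and transport-information inequalities at a fixed point \cite{CCP}. Theorem \ref{th:cavi} uses the form of the interaction instead of its size. Our passage from convexity to rates follows \cite{AL}. Convexity along matrix geometric means is a standard tool for Gaussian models; see \cite{Wiesel}. For EP, the algorithms of \cite{OW,SN} are shown there to reach stationary points of the free energy.

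Corollary \ref{co:logBM} for origin-symmetric bodies is the logarithmic Brunn--Minkowski conjecture of \cite{BLYZ}. It was proved in 2026; see Kolesnikov \cite{Kol} and reference [17] therein. The version for centered bodies is discussed as a conjecture in \cite{Bor}. The subject is moving quickly, and we include the corollary to show the strength of Theorem \ref{th:main}, without claiming priority for it. An earlier entropic approach to refinements of the Brunn--Minkowski inequality is \cite{AR}.

Our analytic tool is the moment map \cite{BB,CK,Klartag}, whose Hessian was identified as a Stein kernel by Fathi \cite{Fathi}. The preprint \cite[Section 6.1]{Dar} proves a variance bound for centered log-concave measures using the form $\E\tr((\nabla^2\Phi)^{-1}DF\,\tau\,DF^\top)$. That form is dual to the last term of \eqref{eq:key} below, and it led us to Proposition \ref{pr:key}. We understand the method, including the fourth-order operator and the sum of squares, to originate in the 2026 proof of the symmetric inequality. We therefore claim no originality for Section \ref{se:calculus}, although we give full proofs. The contribution of this paper is the interpolation theorem for arbitrary measures, in particular its noncommutative part (2), and its consequences for variational inference.

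\subsection*{Outline of the paper}
Section \ref{se:calculus} develops the moment map estimate. Section \ref{se:interpolation} proves Theorem \ref{th:main}. Section \ref{se:cavi} proves Theorem \ref{th:cavi}, and Section \ref{se:EP} proves Proposition \ref{pr:EP}. Appendix \ref{se:moment} supplies the regularity of the moment map, and Appendix \ref{se:quadratic} treats quadratic forms.

\section{Calculus with the moment map}\label{se:calculus}

Throughout this section, $\pi=e^{-\Phi}$ is a centered probability density, $\Phi$ is smooth, and
\begin{equation}\label{eq:regular}
\kappa^{-1}I\preceq\nabla^2\Phi\preceq\kappa I
\end{equation}
for some $\kappa\ge1$. Expectations are taken under $\pi$, and repeated indices are summed. Set $\delta_i=\partial_i-\partial_i\Phi$. Then $-\delta_i$ is the formal adjoint of $\partial_i$ in $L^2(\pi)$, and
\begin{equation}\label{eq:commutator}
\delta_i\partial_a=\partial_a\delta_i+\partial_{ia}\Phi.
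\end{equation}

\subsection{The Stein kernel}

The following lemma is proved in Appendix \ref{se:moment}.

\begin{lemma}\label{le:tau}
There is a smooth field $\tau$ of symmetric matrices with $\kappa^{-1}I\preceq\tau\preceq\kappa I$ such that $\delta_i\tau_{ij}=-x_j$, and such that $C_{ijl}:=\tau_{ia}\partial_a\tau_{jl}$ is symmetric in its three indices.
\end{lemma}

Since $\tau$ is bounded, integration by parts gives
\begin{equation}\label{eq:stein}
\E[x_jf]=\E[\tau_{ij}\partial_if]
\end{equation}
for smooth $f$ with bounded gradient. In particular, $\E\tau=\Cov(\pi)$. Define
\[
Lu=\delta_i(\tau_{ij}\partial_ju)=\tau_{ij}\partial_{ij}u-x_j\partial_ju,\qquad\Gamma(u,v)=\langle\tau\nabla u,\nabla v\rangle,\qquad \Gamma(u)=\Gamma(u,u).
\]
Then $\E[vLu]=-\E\Gamma(u,v)$ for smooth $u,v$, one of which has compact support. We need two identities:
\begin{align}
\partial_iLu&=L\partial_iu+\partial_i\tau_{ab}\,\partial_{ab}u-\partial_iu,\label{eq:dL}\\
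L\tau&=\tau\nabla^2\Phi\,\tau-\tau+Q,\qquad Q_{jl}:=\partial_i\tau_{ja}\,\partial_a\tau_{il}.\label{eq:Ltau}
\end{align}
The first is immediate. For the second, the symmetry of $C$ gives
\[
L\tau_{jl}=\delta_i(\tau_{ja}\partial_a\tau_{il})=Q_{jl}+\tau_{ja}\delta_i\partial_a\tau_{il},
\]
and we apply \eqref{eq:commutator} and $\delta_i\tau_{il}=-x_l$.

\subsection{A second-order estimate}

Given $u\in C_c^\infty(\R^k)$, define
\begin{equation}\label{eq:fields}
B=\nabla^2u,\qquad S=\tau B\tau,\qquad w=-\tau\nabla(L+1)u,\qquad g=L(L+1)u.
\end{equation}
Clearly $g=-\delta_jw_j$. The product rule gives $\delta_iS_{ij}=\tau_{jb}L\partial_bu+C_{abj}B_{ab}$, which equals $-w_j$ by \eqref{eq:dL}. Hence, for every smooth $f$,
\begin{equation}\label{eq:parts}
\E[gf]=\E\langle w,\nabla f\rangle,\qquad\E[w_jf]=\E[S_{ij}\partial_if].
\end{equation}

\begin{proposition}\label{pr:key}
With the notation \eqref{eq:fields},
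\begin{equation}\label{eq:key}
\E g^2\ge\E\langle w,\nabla^2\Phi\,w\rangle+\E\tr\big(\nabla^2\Phi\,S\tau^{-1}S\big).
\end{equation}
\end{proposition}

\begin{proof}
Integration by parts and \eqref{eq:commutator} give
\[
\E g^2=\E\langle w,\nabla^2\Phi\,w\rangle+\E[\partial_iw_j\,\partial_jw_i].
\]
Let $N_{ij}=\tau_{ia}\partial_aw_j$. With $\eta=-(L+1)u$, we have $N_{ij}=(\tau\nabla^2\eta\,\tau)_{ij}+C_{ijb}\partial_b\eta$, so $N$ is symmetric. Expanding $\tr\big((\tau^{-1}(N-S))^2\big)\ge0$ yields
\begin{equation}\label{eq:k1}
\partial_iw_j\,\partial_jw_i=\tr\big((\tau^{-1}N)^2\big)\ge2\tr(NB)-\tr(SB).
\end{equation}
Let $T_{ijl}=\partial_{ijl}u$. Using \eqref{eq:parts} and then \eqref{eq:dL},
\begin{align}
\E\tr(NB)&=\E\,\Gamma(w_j,\partial_ju)=-\E[w_jL\partial_ju]=-\E[S_{ij}\,\partial_iL\partial_ju]\nonumber\\
&=\E\big[\Gamma(S_{ij},B_{ij})-S_{ij}\,\partial_i\tau_{ab}\,T_{abj}+\tr(SB)\big].\label{eq:k2}
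\end{align}
Let $\widetilde B=B\tau B$. By \eqref{eq:Ltau},
\begin{equation}\label{eq:k3}
\E\tr\big(\nabla^2\Phi\,S\tau^{-1}S\big)=\E\tr\big(\tau\nabla^2\Phi\,\tau\widetilde B\big)=\E\big[-\Gamma(\tau_{ij},\widetilde B_{ij})+\tr(SB)-Q_{ij}\widetilde B_{ij}\big].
\end{equation}
Combining \eqref{eq:k1}--\eqref{eq:k3}, the left side of \eqref{eq:key} minus the right side is at least $\E\mathcal R$, where
\[
\mathcal R=2\Gamma(S_{ij},B_{ij})-2S_{ij}\,\partial_i\tau_{ab}\,T_{abj}+\Gamma(\tau_{ij},\widetilde B_{ij})+Q_{ij}\widetilde B_{ij}.
\]

We claim that $\mathcal R\ge0$ pointwise. In each term, every index of $\tau$ is contracted with a derivative index. Thus $\mathcal R$ and the symmetry of $C$ are unchanged by a linear change of variables $x\mapsto Px$, $\tau\mapsto P\tau P^\top$. At a given point we may therefore assume that $\tau=I$ and $B=\mathrm{diag}(\beta_1,\ldots,\beta_k)$. At that point, with no summation,
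\[
\partial_l\tau_{ij}=C_{ijl},\qquad\partial_lS_{ij}=T_{ijl}+(\beta_i+\beta_j)C_{ijl},\qquad\partial_l\widetilde B_{ij}=(\beta_i+\beta_j)T_{ijl}+\beta_i\beta_jC_{ijl}.
\]
Therefore
\[
\mathcal R=\sum_{i,j,l}\Big[2T_{ijl}^2+(\beta_i+3\beta_j)C_{ijl}T_{ijl}+(\beta_i\beta_j+\beta_i^2)C_{ijl}^2\Big].
\]
Both $C$ and $T$ are symmetric, so we may average the coefficients over permutations of $(i,j,l)$. Completing the square then gives
\[
\mathcal R=\sum_{i,j,l}\bigg[2\Big(T_{ijl}+\frac{\beta_i+\beta_j+\beta_l}3C_{ijl}\Big)^2+\frac{(\beta_i-\beta_j)^2+(\beta_j-\beta_l)^2+(\beta_l-\beta_i)^2}{18}C_{ijl}^2\bigg]\ge0.\qedhere
\]
\end{proof}

The next lemma shows that the functions $g$ above approximate every perturbation of $\pi$ which preserves mass and mean.

\begin{lemma}\label{le:dense}
The closure of $\{L(L+1)u:u\in C_c^\infty(\R^k)\}$ in $L^2(\pi)$ is the orthogonal complement of the affine functions.
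\end{lemma}

\begin{proof}
By \eqref{eq:parts}, we have $\E[gf]=\E\tr(S\nabla^2f)$, which vanishes for affine $f$. Conversely, let $f\in L^2(\pi)$ be orthogonal to every such $g$. We must show that $f$ is affine. It solves the elliptic equation $L(L+1)f=0$ in distributions, so it is smooth.

Fix $\chi_1\in C_c^\infty(\R^k;[0,1])$ equal to $1$ on the unit ball, and set $\chi=\chi_1(\cdot/R)$ for $R\ge1$. With constants $c$ independent of $R$, we have $\Gamma(\chi)\le c/R^2$ and $|L\chi|\le c1_{\{|x|\ge R\}}$.

Let $z=(L+1)f$, so that $Lz=0$. Testing this equation against $\zeta^2z$ and using Cauchy--Schwarz gives
\begin{equation}\label{eq:cacc}
\E[\zeta^2\Gamma(z)]\le4\,\E[z^2\Gamma(\zeta)],\qquad\zeta\in C_c^\infty(\R^k).
\end{equation}
In particular $\E[\chi^6\Gamma(z)]\le c\,\E[\chi^4z^2]$. Since also $|L(\chi^4)|\le c\chi^2$,
\[
\E[\chi^4z^2]=\E\big[f(L+1)(\chi^4z)\big]=\E\big[f\big(\chi^4z+zL(\chi^4)+8\chi^3\Gamma(\chi,z)\big)\big]\le c\,\|f\|_{L^2(\pi)}\E[\chi^4z^2]^{1/2}.
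\]
Thus $z\in L^2(\pi)$. Taking $\zeta=\chi$ and $R\to\infty$ in \eqref{eq:cacc} shows that $z$ is constant. After subtracting this constant from $f$, we have $Lf=-f$.

Testing the last equation against $\chi^2f$ gives $\E[\chi^2\Gamma(f)]\le2\E f^2+4\E[f^2\Gamma(\chi)]$, so $\E\Gamma(f)<\infty$. For $u=\chi f$ it follows that $(L+1)u=fL\chi+2\Gamma(\chi,f)$ tends to zero in $L^2(\pi)$, and that $Lu$ stays bounded in $L^2(\pi)$. Hence
\[
\E\tr\big((\tau\nabla^2u)^2\big)=\E[u\,L(L+1)u]=\E[Lu\,(L+1)u]\longrightarrow0.
\]
Since $u=f$ on the ball of radius $R$, we conclude that $\nabla^2f=0$.
\end{proof}

\section{The geometric interpolant}\label{se:interpolation}

We construct $\mu_t$ by minimizing $h$ under constraints that move with a time parameter $s$. We first compute the second derivative in $s$ of the dual objective, with the multipliers held fixed. It has an error term coming from the covariance constraint. This term has no sign in general, but it is nonnegative at the optimal multipliers, which suffices for a maximum principle.

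Theorem \ref{th:main} is invariant under separate translations of $\mu_0$ and $\mu_1$, and under a common invertible linear map. Finite entropy implies that both covariances are positive definite. So we assume that $\mu_0,\mu_1$ are centered and that
\[
\Cov(\mu_0)=I,\qquad\Cov(\mu_1)=e^{-2M},\qquad M=M^\top.
\]
Part (2) then reads $e^{tM}\Cov(\mu_t)e^{tM}\preceq I$.

\subsection{The dual problem}

Let $\mathcal V$ be the set of smooth convex functions $v:\R\times\R^k\to\R$ with bounded first and second derivatives. Fix $v_1,\ldots,v_J\in\mathcal V$ and $c_1,\ldots,c_J\in\R$, and put $\Psi_j(s,x)=v_j(s,e^{c_js}x)$. For $\ell\in[0,\infty)^J$ and a positive definite matrix $\Lambda$, define
\begin{align*}
\Psi(s,x)&=\sum_{j=1}^J\ell_j\Psi_j(s,x)+\frac12\langle e^{sM}x,\Lambda e^{sM}x\rangle-\frac12\tr\Lambda,\\
G(s,\ell,\Lambda)&=-\min_{r\in\R^k}\log\int e^{-\Psi(s,x)-\langle r,x\rangle}\,dx.
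\end{align*}
The function being minimized is strictly convex and coercive in $r$. At its minimizer, the probability density $\pi\propto e^{-\Psi(s,x)-\langle r,x\rangle}$ is centered, and it satisfies \eqref{eq:regular} for some $\kappa$. We write $\E$ for expectation under $\pi$ and set
\[
A=e^{sM}\Cov(\pi)e^{sM}.
\]
Dominated convergence and the implicit function theorem show that $G$ is $C^2$. Moreover,
\begin{equation}\label{eq:Gvalue}
G=h(\pi)+\sum_j\ell_j\E\Psi_j+\frac12\tr\big(\Lambda(A-I)\big),\qquad\partial_{\ell_j}G=\E\Psi_j,\qquad\nabla_\Lambda G=\frac12(A-I).
\end{equation}

\begin{proposition}\label{pr:second}
We have $\partial_s^2G\ge\tr\big(\Lambda(M^2A-MAM)\big)$.
\end{proposition}

\begin{proof}
Dots denote derivatives in $s$. Let $\Pi$ be the projection in $L^2(\pi)$ onto the orthogonal complement of the affine functions. Differentiating twice, and accounting for the motion of the optimal $r$, gives
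\[
\partial_s^2G=\E\ddot\Psi-\Var(\dot\Psi)+\big\langle\E[x\dot\Psi],\Cov(\pi)^{-1}\E[x\dot\Psi]\big\rangle=\E\ddot\Psi-\E(\Pi\dot\Psi)^2.
\]
By Lemma \ref{le:dense}, this equals the infimum of $\E[g^2+2g\dot\Psi+\ddot\Psi]$ over the functions $g$ in \eqref{eq:fields}. Fix such a $g$, with its fields $w$ and $S$. The potential of $\pi$ has Hessian $\nabla^2\Psi$. So Proposition \ref{pr:key} and \eqref{eq:parts} give $\E[g^2+2g\dot\Psi+\ddot\Psi]\ge\mathcal D(\Psi)$, where
\[
\mathcal D(F):=\E\Big[\langle w,\nabla^2F\,w\rangle+\tr\big(\nabla^2F\,S\tau^{-1}S\big)+2\langle w,\nabla\dot F\rangle+\ddot F\Big].
\]
This expression is linear in $F$, so we can treat the summands of $\Psi$ separately.

Each summand can be written as $F(s+\sigma,x)=v(\sigma,e^{\sigma P}x)$, with $v$ smooth and jointly convex with bounded Hessian. Here $P=c_jI$ for $\Psi_j$, and $P=M$ for the quadratic term. At $\sigma=0$,
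\begin{align*}
\langle w,\nabla\dot F\rangle&=\langle w,\nabla\dot v\rangle+\langle w,\nabla^2v\,Px\rangle+\langle Pw,\nabla v\rangle,\\
\ddot F&=\ddot v+2\langle Px,\nabla\dot v\rangle+\langle Px,\nabla^2v\,Px\rangle+\langle P^2x,\nabla v\rangle.
\end{align*}
By \eqref{eq:parts} and \eqref{eq:stein},
\[
\E\langle Pw,\nabla v\rangle=\E\tr(\nabla^2v\,PS),\qquad\E\langle P^2x,\nabla v\rangle=\E\tr(\nabla^2v\,P^2\tau).
\]
Writing $y=w+Px$ and collecting terms, we obtain
\begin{align*}
\mathcal D(F)={}&\E\big[\ddot v+2\langle y,\nabla\dot v\rangle+\langle y,\nabla^2v\,y\rangle\big]+\E\tr\big(\nabla^2v\,(S+P\tau)\tau^{-1}(S+P\tau)^\top\big)\\
&+\E\tr\big(\nabla^2v\,(P^2\tau-P\tau P)\big).
\end{align*}
The first two terms are nonnegative by convexity of $v$. The third vanishes when $P=c_jI$. For the quadratic summand, $\nabla^2v=e^{sM}\Lambda e^{sM}$ is constant and $\E\tau=\Cov(\pi)$. The third term then equals $\tr(\Lambda(M^2A-MAM))$.
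\end{proof}

\subsection{A maximum principle}

For $n\ge2$, define
\[
\Theta_n(s)=\max\big\{G(s,\ell,\Lambda):\ \ell\in[0,n]^J,\ \ n^{-1}I\preceq\Lambda\preceq nI\big\}.
\]

\begin{proposition}\label{pr:maxprinciple}
We have $\Theta_n(t)\le(1-t)\Theta_n(0)+t\Theta_n(1)$.
\end{proposition}

\begin{proof}
Fix $s$, and let $(\ell,\Lambda)$ attain the maximum. The constraint set is convex. By \eqref{eq:Gvalue} and first-order optimality, $(\ell,\Lambda)$ therefore also maximizes the linear function
\begin{equation}\label{eq:linear}
(\ell',\Lambda')\mapsto\sum_j\ell_j'\,\E\Psi_j+\frac12\tr\big(\Lambda'(A-I)\big)
\end{equation}
over the same set. Consequently $\Lambda=nI$ on the eigenspaces of $A$ with eigenvalue above $1$, and $\Lambda=n^{-1}I$ on those with eigenvalue below $1$. Being symmetric, $\Lambda$ preserves the remaining eigenspace. So $A$ and $\Lambda$ have a common orthonormal eigenbasis, in which their eigenvalues $a_i$ and $\lambda_i$ satisfy $(\lambda_i-\lambda_j)(a_i-a_j)\ge0$ for all $i,j$. In this basis, Proposition \ref{pr:second} gives
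\begin{equation}\label{eq:sign}
\partial_s^2G(s,\ell,\Lambda)\ge\sum_{i,j}\lambda_iM_{ij}^2(a_i-a_j)=\frac12\sum_{i,j}M_{ij}^2(\lambda_i-\lambda_j)(a_i-a_j)\ge0.
\end{equation}

Now let $\varepsilon>0$, and consider the continuous function
\[
s\mapsto\Theta_n(s)-(1-s)\Theta_n(0)-s\Theta_n(1)+\varepsilon s^2,\qquad s\in[0,1].
\]
Suppose its maximum is attained at an interior point $s_0$, and let $(\ell,\Lambda)$ be optimal at $s_0$. If $\Theta_n$ is replaced by its minorant $G(\cdot,\ell,\Lambda)$, the resulting function still has a maximum at $s_0$. But by \eqref{eq:sign} its second derivative there is at least $2\varepsilon$, a contradiction. The maximum is thus attained at an endpoint and is at most $\varepsilon$. Let $\varepsilon\to0$.
\end{proof}

\subsection{Passing to the limit}

\begin{proof}[Proof of Theorem \ref{th:main}]
Let $h_t=(1-t)h(\mu_0)+th(\mu_1)$. Let $\mathcal K$ be the set of centered $\mu\in\P_2(\R^k)$ with $h(\mu)\le h_t$ and $\Cov(\mu)\preceq e^{-2tM}$. Along a weakly convergent sequence with bounded second moments, integrals of continuous functions of linear growth converge. Along such a sequence $h$ is lower semicontinuous, as one sees by comparing it with the entropy relative to a density proportional to $e^{-|x|}$. Hence $\mathcal K$ is weakly compact.

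We first find $\mu_t\in\mathcal K$ such that
\begin{equation}\label{eq:vform}
\int v(t,e^{ct}x)\,\mu_t(dx)\le(1-t)\int v(0,x)\,\mu_0(dx)+t\int v(1,e^cx)\,\mu_1(dx)
\end{equation}
for all $v\in\mathcal V$ and $c\in\R$. Each such inequality defines a closed subset of $\mathcal K$. It is thus enough to satisfy finitely many of them, indexed by $(v_j,c_j)_{j\le J}$. Subtracting an affine function of $s$ from $v_j$, we may assume
\[
\int\Psi_j(0,\cdot)\,d\mu_0=\int\Psi_j(1,\cdot)\,d\mu_1=0.
\]
For $i=0,1$, the Gibbs variational principle then gives $G(i,\ell,\Lambda)\le h(\mu_i)+\int\Psi(i,\cdot)\,d\mu_i=h(\mu_i)$. By Proposition \ref{pr:maxprinciple}, $\Theta_n(t)\le h_t$.

Let $\pi_n$ and $A_n$ correspond to a maximizer in $\Theta_n(t)$. This maximizer also maximizes \eqref{eq:linear}, and $\tr(A_n-I)_-\le k$. So \eqref{eq:Gvalue} yields
\begin{equation}\label{eq:penalized}
h(\pi_n)+n\sum_j\Big(\int\Psi_j(t,\cdot)\,d\pi_n\Big)_++\frac n2\tr(A_n-I)_+\le h_t+\frac k{2n}.
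\end{equation}
Comparison with the Gaussian of the same covariance shows
\[
h(\pi_n)\ge h\big(\Nor(0,e^{-2tM})\big)-\tfrac12\log\det A_n\ge h\big(\Nor(0,e^{-2tM})\big)-\tfrac12\tr(A_n-I)_+.
\]
Hence all the positive parts in \eqref{eq:penalized} tend to zero, and $\limsup_nh(\pi_n)\le h_t$. The second moments of $\pi_n$ are bounded. Any weak limit point lies in $\mathcal K$ and satisfies the $J$ inequalities. This proves the existence of $\mu_t\in\mathcal K$ obeying \eqref{eq:vform}, and with it parts (1) and (2).

It remains to deduce (3). By mollification, \eqref{eq:vform} also holds when $v$ is a maximum of finitely many affine functions. By monotone convergence, it suffices to prove (3) for $f(x)=\max_{l\le l_0}(\langle p_l,x\rangle-b_l)$. Set $Y_0=\alpha^{-t}X_0$ and $Y_1=\alpha^{1-t}X_1$. Kantorovich duality \cite[Theorem 5.10]{Villani} identifies the supremum in (3) with the infimum of $(1-t)\E f_0(Y_0)+t\,\E f_1(Y_1)$ over integrable $f_0,f_1$ such that
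\[
f((1-t)x+ty)\le(1-t)f_0(x)+tf_1(y)\qquad\text{for all }x,y.
\]
Given such a pair, let $b_l^i=\sup_x(\langle p_l,x\rangle-f_i(x))$. Then $(1-t)b_l^0+tb_l^1\le b_l$, and in particular these numbers are finite. The function
\[
\hat v(s,x)=\max_{l\le l_0}\big(\langle p_l,x\rangle-(1-s)b_l^0-sb_l^1\big)
\]
satisfies $\hat v(0,\cdot)\le f_0$, $\hat v(1,\cdot)\le f_1$ and $\hat v(t,\cdot)\ge f$. Apply \eqref{eq:vform} with $v(s,x)=\hat v(s,\alpha^{-t}x)$ and $c=\log\alpha$. This gives $\E f(X_t)\le(1-t)\E f_0(Y_0)+t\,\E f_1(Y_1)$, as required.
\end{proof}

\section{Convergence of CAVI}\label{se:cavi}

We work under the assumptions of Theorem \ref{th:cavi} and abbreviate $H(\mu)=H(\mu\,\|\,\rho)$. Let $\mu_{n:i}$ be the product measure obtained from $\mu_n$ by updating its first $i$ factors. Let $\mathcal E$ be the set of product measures with even marginals, finite entropy, and finite moments of all orders.

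Since $V$ is convex and $e^{-V}$ is integrable, $\psi\ge V\ge a+b|x|$ for some $a\in\R$ and $b>0$. Together with the polynomial upper bound, this places us in the setting of \cite[Lemmas 3.2 and 3.3]{AL}, which do not assume convexity. They state that the iterates are well defined, that $H(\mu_n)$ is finite and nonincreasing for $n\ge1$, and that
\begin{equation}\label{eq:moments}
\sup_{n\ge1}\int|x|^q\,\mu_n(dx)<\infty\qquad\text{for every }q\ge1.
\end{equation}
Under either symmetry assumption, every update \eqref{eq:CAVI} is even. Thus $\mu_n,\mu_{n:i}\in\mathcal E$ for $n\ge1$. Convexity and polynomial growth of $V$ imply that $\nabla V$ exists almost everywhere and has polynomial growth.

\subsection{Even minimizers}

\begin{lemma}\label{le:even}
Problem \eqref{MFVI} has a minimizer in $\mathcal E$. If $V$ is strictly convex, every minimizer belongs to $\mathcal E$.
\end{lemma}

\begin{proof}
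A minimizer $\nu$ exists because $H$ has compact sublevel sets and the set of product measures is closed. Since $\int e^{\psi/2}\,d\rho<\infty$, we have $\int\psi\,d\nu<\infty$. The Gibbs variational principle in block $i$ gives $\nu^i\propto\exp(-\int\psi\,d\nu^{-i})$, where $\nu^{-i}=\bigotimes_{j\ne i}\nu^j$. So every minimizer has exponential tails.

Independently for each $i$, let $(X^i,Y^i)$ be the $\W_2$-optimal coupling of $\nu^i$ and its reflection. The pair $(-Y^i,-X^i)$ is also optimal, so it has the same law by uniqueness. Thus $Z^i=(X^i+Y^i)/2$ has an even law, whose entropy $h$ is at most $h(\nu^i)$ by \cite{McCann}. Features are even and convex in the semidefinite order, so $\E F_{ij}(Z^i)\preceq\int F_{ij}\,d\nu^i$. Likewise $\E V(Z)\le\int V\,d\nu$. By \eqref{eq:composite}, the law of $Z$ is a minimizer, and it lies in $\mathcal E$. If $V$ is strictly convex, the last inequality is strict unless $X=Y$ almost surely. In that case $\nu\in\mathcal E$.
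\end{proof}

\subsection{A first-order inequality}

For $\sigma\in\mathcal E$, let $V_i^\sigma(x^i)=\int V(x)\,\sigma^{-i}(dx^{-i})$. This function is convex, and $\nabla V_i^\sigma=\int\nabla_iV\,d\sigma^{-i}$ almost everywhere. Let $\mathcal I_i^\sigma$ be the linear function of $z_i$ obtained from $\mathcal I$ by fixing the other arguments at $z(\sigma)$. We call $\sigma$ \emph{optimal in block $i$} if $\sigma^i\propto\exp(-\int\psi\,d\sigma^{-i})$. Finally, let
\[
\Delta_V(y,x)=V(y)-V(x)-\langle\nabla V(x),y-x\rangle\ge0.
\]

\begin{proposition}\label{pr:firstorder}
Let $\mu,\nu\in\mathcal E$, and let $\xi=(\xi_i)$ be the derivative of $z(\mu)\gm z(\nu)$ at $t=0$. For each $i$, let $\sigma_i\in\mathcal E$ be optimal in block $i$, with $i$th marginal $\mu^i$. Then there is a coupling $(X,Y)$ of $\mu$ and $\nu$ such that
\[
H(\mu)-H(\nu)+\E\Delta_V(Y,X)\le\sum_{i=1}^d\E\big\langle(\nabla V_i^{\sigma_i}-\nabla V_i^\mu)(X^i),Y^i-X^i\big\rangle+\sum_{i=1}^d(\mathcal I_i^{\sigma_i}-\mathcal I_i^\mu)(\xi_i).
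\]
\end{proposition}

\begin{proof}
Fix $i$, and write $z_i(t)=z_i(\mu)\gm z_i(\nu)$. For a coupling $\omega$ of $\mu^i$ and $\nu^i$, define
\[
R_t(\omega)=\frac1t\int\big[V_i^{\sigma_i}(x+t(y-x))-V_i^{\sigma_i}(x)\big]\,\omega(dx,dy).
\]
The set of couplings is weakly compact, and $R_t$ is continuous on it by uniform integrability. As $t\downarrow0$, convexity shows that $R_t(\omega)$ decreases to $\int\langle\nabla V_i^{\sigma_i}(x),y-x\rangle\,d\omega$.

Replacing the $i$th factor of $\sigma_i$ by a geometric interpolant of $\mu^i$ and $\nu^i$ cannot decrease $H$. Both measures are centered, so the expected features of the interpolant are at most $z_i(t)$. Using \eqref{eq:composite}, the monotonicity of $\mathcal I_i^{\sigma_i}$, and Theorem \ref{th:main}(1,3) with $\alpha=1$, we get
\[
0\le h(\nu^i)-h(\mu^i)+\max_\omega R_t(\omega)+\mathcal I_i^{\sigma_i}\Big(\frac{z_i(t)-z_i(0)}t\Big).
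\]
Let $e_i=h(\mu^i)-h(\nu^i)-\mathcal I_i^{\sigma_i}(\xi_i)$. Letting $t\downarrow0$ and using monotonicity in $t$, we find $\max R_t\ge e_i$ for every $t\in(0,1)$. The sets $\{R_t\ge e_i\}$ are nonempty, compact and nested, so they have a common point. That is, some coupling $(X^i,Y^i)$ satisfies
\begin{equation}\label{eq:block}
h(\mu^i)-h(\nu^i)\le\E\big\langle\nabla V_i^{\sigma_i}(X^i),Y^i-X^i\big\rangle+\mathcal I_i^{\sigma_i}(\xi_i).
\end{equation}
Take these $d$ pairs to be independent. Then
\[
\int V\,d(\mu-\nu)+\E\Delta_V(Y,X)=-\sum_i\E\big\langle\nabla V_i^\mu(X^i),Y^i-X^i\big\rangle.
\]
Also, \eqref{eq:Iconvex} gives $\mathcal I(z(\mu))-\mathcal I(z(\nu))\le-\sum_i\mathcal I_i^\mu(\xi_i)$. Add these two relations to the sum of \eqref{eq:block} over $i$.
\end{proof}

In particular, if $\mu\in\mathcal E$ is a fixed point of CAVI, we may take $\sigma_i=\mu$ for all $i$. For each $\nu\in\mathcal E$ there is then a coupling with
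\begin{equation}\label{eq:fixed}
H(\nu)-H(\mu)\ge\E\Delta_V(Y,X)\ge0.
\end{equation}

\subsection{Rates of convergence}

\begin{proof}[Proof of Theorem \ref{th:cavi}]
Let $\mu_*\in\mathcal E$ be a minimizer. For $n\ge1$, set $Q_n=H(\mu_n)-H(\mu_*)$ and $\varepsilon_n=(Q_n-Q_{n+1})^{1/2}$. Constants $C$ below do not depend on $n$. The $i$th update lowers $H$ by exactly $H(\mu_n^i\,\|\,\mu_{n+1}^i)$, so
\[
H(\mu_{n:i}\,\|\,\mu_{n+1})=\sum_{j>i}H(\mu_n^j\,\|\,\mu_{n+1}^j)\le\varepsilon_n^2.
\]
For probability densities $\sigma,\mu$, Cauchy--Schwarz and $\int(\sqrt\sigma-\sqrt\mu)^2\le H(\sigma\,\|\,\mu)$ give
\[
\Big|\int F\,d(\sigma-\mu)\Big|^2\le2H(\sigma\,\|\,\mu)\int|F|^2\,d(\sigma+\mu).
\]
Apply this to $\nabla_iV(x^i,\cdot)$ and to the features. With \eqref{eq:moments}, we obtain
\begin{equation}\label{eq:errors}
\big\|\nabla V_i^{\mu_{n:i}}-\nabla V_i^{\mu_{n+1}}\big\|_{L^2(\mu_{n+1}^i)}+\big\|\mathcal I_i^{\mu_{n:i}}-\mathcal I_i^{\mu_{n+1}}\big\|\le C\varepsilon_n.
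\end{equation}

Let $(X,Y)$ be the coupling from Proposition \ref{pr:firstorder} for $\mu=\mu_{n+1}$, $\nu=\mu_*$ and $\sigma_i=\mu_{n:i}$. Put $D_n=(\E|X-Y|^2)^{1/2}$, which is bounded in $n$. Features have local Lipschitz constants of polynomial growth, so $|z(\mu_{n+1})-z(\mu_*)|\le CD_n$. The weak closure of $\{\mu_n\}_{n\ge1}$ lies in a sublevel set of $H$. It is therefore compact and consists of measures with densities, and $z$ is continuous on it by \eqref{eq:moments}. Hence the $z(\mu_n)$ lie in a compact set of tuples of positive definite matrices. Since $\xi$ is a smooth function of $(z(\mu),z(\nu))$ which vanishes on the diagonal, $|\xi|\le CD_n$. Proposition \ref{pr:firstorder} and \eqref{eq:errors} now give
\begin{equation}\label{eq:master}
Q_{n+1}+\E\Delta_V(Y,X)\le C\varepsilon_nD_n.
\end{equation}

(1) From \eqref{eq:master} we get $Q_{n+1}^2\le C(Q_n-Q_{n+1})$. Let $C'=\max\{Q_1,2C\}$. If $Q_n\le C'/n$ and $Q_{n+1}>C'/(n+1)$, this inequality would force $C'<C(n+1)/n\le2C$. So $Q_n\le C'/n$ by induction. Tightness follows from \eqref{eq:moments}, and limit points are minimizers by lower semicontinuity.

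(2) By Lemma \ref{le:even}, any minimizer $\nu$ belongs to $\mathcal E$. Applying \eqref{eq:fixed} with $\mu=\mu_*$ gives $\E\Delta_V(Y,X)=0$. Strict convexity forces $X=Y$, so $\nu=\mu_*$. Convergence follows from (1).

(3) Now $\Delta_V(y,x)\ge\frac\lambda2|y-x|^2$. The first inequality is \eqref{eq:fixed} with $\mu=\mu_*$ and $\nu=\mu_n$. For the second, \eqref{eq:master} gives
\[
Q_{n+1}\le C\varepsilon_nD_n-\frac\lambda2D_n^2\le\frac{C^2}{2\lambda}(Q_n-Q_{n+1}).
\]
Rearranging and iterating proves the claim with $r=C^2/(C^2+2\lambda)$.
\end{proof}

\section{The expectation propagation free energy}\label{se:EP}

\begin{lemma}\label{le:U}
Each $U_a$ is finite, convex along the curves $((1-t)m_0+tm_1,S_0\gm S_1)$, and nondecreasing in $S$.
\end{lemma}

\begin{proof}
Jensen's inequality and the extremality of Gaussians give $U_a(m,S)\ge V_a(m)$. Let $\zeta$ be uniform on the unit ball. Testing with the law of $m+S^{1/2}\zeta$ gives
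\begin{equation}\label{eq:Uupper}
U_a(m,S)\le\E V_a(m+S^{1/2}\zeta)+c,
\end{equation}
where $c$ depends only on $n_a$.

Suppose $\pi_0$ and $\pi_1$ are admissible for $(m_0,S_0)$ and $(m_1,S_1)$, with finite cost. By Theorem \ref{th:main}(2) and the monotonicity of the geometric mean, their geometric interpolant is admissible for $(m_t,S_0\gm S_1)$. By Theorem \ref{th:main}(1) and \eqref{eq:potential}, its cost is at most the weighted average of the two costs. The term $h(\Nor(m_t,S_0\gm S_1))$ is affine in $t$. Subarcs of these curves have the same form, so convexity follows.

Let $0\prec S'\preceq S$, and let $S_r=S^{1/2}(S^{-1/2}S'S^{-1/2})^rS^{1/2}$ for $r\ge0$. Since $S_r\preceq S$, the convex function $r\mapsto U_a(m,S_r)$ is bounded above on $[0,\infty)$ by \eqref{eq:Uupper}. It is therefore nonincreasing, and $U_a(m,S')\le U_a(m,S)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:EP}]
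Ando's inequality \cite{Ando} states that
\[
B_a(\Sigma_0\gm\Sigma_1)B_a^\top\preceq(B_a\Sigma_0B_a^\top)\gm(B_a\Sigma_1B_a^\top)
\]
for $t=1/2$, and dyadic iteration extends it to all $t\in[0,1]$. With Lemma \ref{le:U}, this makes each term $U_a(B_am,B_a\Sigma B_a^\top)$ convex along the stated curves. The term $H(\Nor(m,\Sigma)\,\|\,\gamma)$ is strictly convex along them. Indeed, it is the sum of a strictly convex quadratic in $m$, the affine term $-\frac12\log\det\Sigma$, and $\frac12\tr(\Cov(\gamma)^{-1}\Sigma)$, which is strictly convex if $\Sigma_0\ne\Sigma_1$.

Let $q$ be an EP fixed point, and set $Z_a=\int q_ae^{g_a-V_a}$. Let $q'$ be another Gaussian, with images $q'_a=\Nor(m'_a,S'_a)$. The polynomial $\log q_a+g_a$ is concave. For any $\pi$ admissible for $(m_a',S_a')$, the Gibbs variational principle thus gives
\[
h(\pi)+\int V_a\,d\pi\ge\int(\log q_a+g_a)\,d\pi-\log Z_a\ge\int(\log q_a+g_a)\,dq_a'-\log Z_a.
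\]
Equality holds for $q'=q$ and $\pi=q_ae^{g_a-V_a}/Z_a$. Summing over $a$, and viewing $\mathcal F$ as a function of Gaussians,
\[
\mathcal F(q')-\mathcal F(q)\ge H(q'\,\|\,q)-\sum_aH(q_a'\,\|\,q_a).
\]
Along any of our curves starting at $q$, the right-hand side is $O(t^2)$. So $\mathcal F$ has nonnegative initial slope along each of them, and convexity shows that $q$ is a global minimizer.
\end{proof}

\appendix

\section{Regularity of the moment map}\label{se:moment}

We use Caffarelli's contraction theorem \cite{Caf00} in the following form; see also \cite{CP}. If $\nabla^2\Phi_1\preceq aI$ and $\nabla^2\Phi_2\succeq bI$ with $a,b>0$, then the Brenier map from the probability density $e^{-\Phi_1}$ to $e^{-\Phi_2}$ is $\sqrt{a/b}$-Lipschitz. By mollification, it applies to the $C^{1,1}$ potentials below.

\begin{proof}[Proof of Lemma \ref{le:tau}]
Let $\mathcal C$ be the set of $\varphi$ with $\varphi(0)=0$ and $\nabla\varphi(0)=0$ such that $\varphi-|y|^2/2\kappa$ and $\kappa|y|^2/2-\varphi$ are convex. It is convex and compact for locally uniform convergence. For $\varphi\in\mathcal C$, let $\nu_\varphi\propto e^{-\varphi}$. The Brenier map from $\nu_\varphi$ to $\pi$ and its inverse are both $\kappa$-Lipschitz. The map can therefore be written uniquely as $\nabla\widehat\varphi(\cdot-b)$, with $\widehat\varphi\in\mathcal C$ and $b\in\R^k$. Since $\pi$ is centered,
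\[
\kappa^{-1}|b|\le|\nabla\widehat\varphi(-b)|\le\kappa\int|y|\,d\nu_\varphi,
\]
so $b$ is bounded uniformly over $\mathcal C$. Compactness and the uniqueness of Brenier maps then show that $\varphi\mapsto\widehat\varphi$ is continuous. By the Schauder--Tychonoff theorem it has a fixed point $\varphi$.

At the fixed point, both $\nabla\varphi(\cdot-b)$ and $\nabla\varphi$ have mean zero under $\nu_\varphi$. Hence
\[
0=\int\langle\nabla\varphi(y)-\nabla\varphi(y-b),b\rangle\,\nu_\varphi(dy)\ge\kappa^{-1}|b|^2,
\]
and $\nabla\varphi$ pushes $\nu_\varphi$ forward to $\pi$. Thus $\det\nabla^2\varphi$ is a constant multiple of $e^{\Phi(\nabla\varphi)-\varphi}$, which is positive and locally Lipschitz. Strictly convex solutions of such an equation are locally $C^{2,\beta}$ for some $\beta>0$ \cite{Caf90}, and Schauder estimates then make $\varphi$ smooth.

Set $\tau=\nabla^2\varphi\circ(\nabla\varphi)^{-1}$. By the chain rule, $C_{ijl}=\partial_{ijl}\varphi\circ(\nabla\varphi)^{-1}$, which is symmetric. For $f\in C_c^\infty(\R^k)$,
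\[
\int x_jf\,d\pi=\int\partial_j\varphi\,f(\nabla\varphi)\,d\nu_\varphi=\int\partial_{ij}\varphi\,(\partial_if)(\nabla\varphi)\,d\nu_\varphi=\int\tau_{ij}\partial_if\,d\pi,
\]
which says that $\delta_i\tau_{ij}=-x_j$.
\end{proof}

\section{Variance of quadratic forms}\label{se:quadratic}

\begin{proof}[Proof of Proposition \ref{pr:quadratic}]
Let $Z$ be an independent standard Gaussian. The law of $(X+\sqrt\varepsilon Z)/\sqrt{1+\varepsilon}$ has a smooth potential with $I\preceq\nabla^2\Phi\preceq(1+\varepsilon^{-1})I$. Letting $\varepsilon\to0$, it suffices to treat such laws.

With $g,w,S$ as in \eqref{eq:fields} and $a\in\R^k$, put $\tilde g=g+\langle a,\nabla\Phi\rangle$ and $\tilde w=w+a$. Then $\E[\tilde gf]=\E\langle\tilde w,\nabla f\rangle$ for polynomials $f$. By Lemma \ref{le:dense}, a function orthogonal to every $\tilde g$ is affine, and hence constant. So the $\tilde g$ are dense among the functions of mean zero. Next,
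\[
\E\tilde g^2=\E g^2+2\E\langle w,\nabla^2\Phi\,a\rangle+\E\langle a,\nabla^2\Phi\,a\rangle\ge\E|\tilde w|^2+\E\tr(S\tau^{-1}S),
\]
by Proposition \ref{pr:key}. Let $f(x)=\langle x,Mx\rangle$. Using \eqref{eq:parts} and $\E x=0$,
\[
2\E[\tilde gf]=2\E\langle\tilde w,Mx\rangle+2\E\tr(SM^\top)\le\E|\tilde w|^2+\E|Mx|^2+\E\tr(S\tau^{-1}S)+\E\tr(M\tau M^\top).
\]
The last term equals $\E|Mx|^2$. Therefore $\Var f=\sup_{\tilde g}\,\E[2\tilde gf-\tilde g^2]\le2\E|Mx|^2$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AR} G. Aishwarya and L. Rotem. New Brunn--Minkowski and functional inequalities via convexity of entropy. arXiv:2311.05446.

\bibitem{Ando} T. Ando. Concavity of certain maps on positive definite matrices and applications to Hadamard products. \emph{Linear Algebra Appl.}, 26, 1979.

\bibitem{AL} M. Arnese and D. Lacker. Convergence of coordinate ascent variational inference for log-concave measures via optimal transport. arXiv:2404.08792.

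\bibitem{BB} R. J. Berman and B. Berndtsson. Real Monge--Amp\`ere equations and K\"ahler--Ricci solitons on toric log Fano varieties. \emph{Ann. Fac. Sci. Toulouse Math.}, 22, 2013.

\bibitem{BPY} A. Bhattacharya, D. Pati, and Y. Yang. On the convergence of coordinate ascent variational inference. \emph{Ann. Statist.}, 53, 2025.

\bibitem{Bor} K. J. B\"or\"oczky. The logarithmic Minkowski conjecture and the $L_p$-Minkowski problem. arXiv:2210.00194.

\bibitem{BLYZ} K. J. B\"or\"oczky, E. Lutwak, D. Yang, and G. Zhang. The log-Brunn--Minkowski inequality. \emph{Adv. Math.}, 231, 2012.

\bibitem{Caf90} L. A. Caffarelli. Interior $W^{2,p}$ estimates for solutions of the Monge--Amp\`ere equation. \emph{Ann. of Math.}, 131, 1990.

\bibitem{Caf00} L. A. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. \emph{Comm. Math. Phys.}, 214, 2000.

\bibitem{CCP} R. Caprio, A. Corenflos, and S. Power. Wasserstein contraction of coordinate ascent variational inference. arXiv:2605.30253.

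\bibitem{CP} S. Chewi and A.-A. Pooladian. An entropic generalization of Caffarelli's contraction theorem via covariance inequalities. \emph{C. R. Math.}, 361, 2023.

\bibitem{CFM} D. Cordero-Erausquin, M. Fradelizi, and B. Maurey. The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems. \emph{J. Funct. Anal.}, 214, 2004.

\bibitem{CK} D. Cordero-Erausquin and B. Klartag. Moment measures. \emph{J. Funct. Anal.}, 268, 2015.

\bibitem{Fathi} M. Fathi. Stein kernels and moment maps. \emph{Ann. Probab.}, 47, 2019.

\bibitem{Klartag} B. Klartag. Logarithmically-concave moment measures I. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 2116. Springer, 2014.

\bibitem{Kol} A. V. Kolesnikov. A logarithmic Brascamp--Lieb variance inequality. arXiv:2610.21669.

\bibitem{LZ} H. Lavenant and G. Zanella. Convergence rate of random scan coordinate ascent variational inference under log-concavity. arXiv:2406.07292.

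\bibitem{McCann} R. J. McCann. A convexity principle for interacting gases. \emph{Adv. Math.}, 128, 1997.

\bibitem{Minka} T. P. Minka. Expectation propagation for approximate Bayesian inference. In \emph{Uncertainty in Artificial Intelligence}, 2001.

\bibitem{OW} M. Opper and O. Winther. Expectation consistent approximate inference. \emph{J. Mach. Learn. Res.}, 6, 2005.

\bibitem{SN} M. W. Seeger and H. Nickisch. Fast convergent algorithms for expectation propagation approximate Bayesian inference. arXiv:1012.3584.

\bibitem{Villani} C. Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.

\bibitem{Wiesel} A. Wiesel. Geodesic convexity and covariance estimation. \emph{IEEE Trans. Signal Process.}, 60, 2012.

\bibitem{Dar} \emph{A proof of Dar's conjecture}. Preprint, arXiv:2612.29265.

\end{thebibliography}

\end{document}
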